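# A SHORT PROOF OF ASYMPTOTIC NORMALITY UNDER LINEAR AND REGULAR NONLINEAR SHAPE RESTRICTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Horowitz and Lee (2015) estimate a conditional mean function on a growing grid subject to shape restrictions. Their main theorem, stated with the binding constraints treated as known, asserts that the estimator is asymptotically normal. This paper gives a short proof based on the one-dimensional Berry–Esseen inequality and Lagrange multipliers. For linear constraints, the theorem is proved under the original assumptions, with a rate of convergence. For nonlinear constraints, the theorem is false as printed. We prove its conclusion under two further conditions: the binding constraints have linearly independent gradients, and their curvature is not too large relative to the standard deviations of the normal approximation. Examples show that neither condition can be omitted.

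## 1. INTRODUCTION

Suppose that $g(x)=E(Y\mid X=x)$, with $X$ scalar, obeys a restriction such as monotonicity, convexity, or a nonlinear differential inequality. Horowitz and Lee (2015), hereafter HL, estimate $g$ at $J$ grid points by local quadratic regression, imposing the binding constraints as equalities. Their Theorem 5.2 says that the joint distribution function of the scaled estimation errors is uniformly close to a normal one, even though $J\to\infty$. Their Theorem 5.1 is the case of linear constraints. Both theorems are derived with the set of binding constraints taken as known.

The proof of HL, which is the only one we know, rests on three outside results. These are the local polynomial expansion of Fan and Gijbels (1996), the multivariate Berry–Esseen theorem of Bentkus (2003), and the sensitivity theory for nonlinear programs of Fiacco (1983). The proof given here needs none of them. Conditioning on the design leaves one scalar sum per grid point, so the classical Berry–Esseen inequality suffices. Minimizing out the local slopes turns the constrained estimator into a projection, which its first-order condition linearizes directly.

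We prove HL's Theorem 5.1 at full strength. **We do not prove their Theorem 5.2 as printed, because it is false.** It fails, for example, for a discretization of the restriction $g^2+(dg/dx)^2\le1$. We prove its conclusion after adding Assumption 6 on the constraint functions. The first part of that assumption is a rank condition that Fiacco's theory also requires. The second allows a small remainder to be discarded inside a distribution function. Discarding it uses Nazarov's Gaussian anti-concentration inequality, or just a union bound when the ratio of curvature to standard deviation is bounded. We also give conditions under which the binding set may be estimated. All references to HL are to the October 2015 working paper, and we make no claim about the revised article (Horowitz and Lee 2017).

The ingredients have precedents. HL already exploit disjoint windows and add up approximation errors over convex sets. Replacing independent variables one at a time goes back to Lindeberg (1922). Constrained smoothers are treated as projections by Mammen, Marron, Turlach, and Wand (2001) and by Freyberger and Reeves (2018). The multiplier argument descends from Aitchison and Silvey (1958). It quantifies the fact that projection onto a manifold agrees to first order with projection onto the tangent space (Lewis and Malick 2008). Cai, Yang, and Zhang (2026) give general Berry–Esseen bounds for nonlinear statistics with nonsingular covariance matrices. Their Remark 3.7 notes, for convex sets, the kind of degeneracy that drives two of our counterexamples.

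Section 2 outlines the argument, and Section 3 defines the estimators. Sections 4 and 5 state the results, and Section 6 concludes. Examples and proofs are in Section 7.

## 2. A GUIDE TO THE PROOF

1. Condition on the design. The $J$ unrestricted estimates are then independent, and each is nearly normal.
2. Replace them by normal variables one at a time. A convex set meets each line in an interval, so the one-dimensional errors add.
3. Write the constrained estimate as a weighted projection of the unrestricted one. Preimages of convex sets under linear maps are convex, which settles the linear case.
4. For nonlinear constraints, compare this projection with the projection onto the tangent space.

## 3. THE ESTIMATORS OF $g$

Throughout, $n$ is large, and $C$ is a positive constant that does not depend on $n$ or the grid point and may change from line to line. We write $a_n\ll b_n$ if $b_n>0$ and $a_n/b_n\to0$. Norms are Euclidean or operator norms, and vector inequalities are componentwise. A prime denotes transposition, and $+$ denotes the Moore–Penrose inverse. Assumptions 1–5 are those of HL.

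### 3.1 *The Unrestricted Estimator and the Grid*

Let $K$ be a kernel and $h$ a bandwidth. The grid points are $x_j=j\Delta$ for $j=1,\dots,J$, where $\Delta=1/(J+1)$.

**Assumption 1:** The pairs $(Y_i,X_i)$, $i\le n$, are independent copies of $(Y,X)$, and $X$ has support $[0,1]$. The error $U=Y-g(X)$ has $E(U\mid X)=0$, $E(U^2\mid X)=\sigma_U^2$, and $E|U|^3<\infty$. The function $g$ obeys the shape restriction. As is implicit in HL, $\sigma_U^2>0$.

**Assumption 2:** The function $g$ has four continuous derivatives on $[0,1]$. The density $f$ of $X$ is continuously differentiable and bounded away from zero there.

**Assumption 3:** $K$ is a bounded symmetric probability density on $[-1,1]$, and $h=cn^{-1/5}$ for a constant $c>0$.

**Assumption 4:** $J\to\infty$, $J\ll n^{1/5}(\log n)^{-1/4}$, and $h<\Delta/2$.

Put $N=nh$. Then
$$
Jh\to0,\qquad N\asymp h^{-4},\qquad n\asymp h^{-5},\tag{3.1}
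$$
and the windows $[x_j-h,x_j+h]$ are disjoint subsets of $[0,1]$.

Define $\xi_{ij}=(X_i-x_j)/h$, $p(\xi)=(1,\xi,\xi^2)'$, $e=(1,0,0)'$, and
$$
M_j=N^{-1}\sum_iK(\xi_{ij})p(\xi_{ij})p(\xi_{ij})',\qquad w_{ij}=N^{-1}K(\xi_{ij})\,e'M_j^{-1}p(\xi_{ij}).
$$
The local quadratic estimator of $\theta_j=g(x_j)$ is $\tilde\theta_j=\sum_iw_{ij}Y_i$. If some $M_j$ is singular, quantities involving its inverse may be defined arbitrarily. Write
$$
T=N^{1/2}(\tilde\theta-\theta),\qquad \mathbf X=(X_1,\dots,X_n).
$$

The matrices $M=\int Kpp'$ and $V=\int K^2pp'$ are positive definite, because a nonzero quadratic has at most two roots. Set
$$
C_K=e'M^{-1}VM^{-1}e,\qquad \sigma_j^2=C_K\sigma_U^2/f(x_j),\qquad d_j=e'M_j^{-1}e.
$$
Let $\Omega=\operatorname{diag}(\sigma_j^2)$ and $D=\operatorname{diag}(d_j)$. Let $Z$ be normal with mean zero and covariance $\Omega$, independent of the data.

**Proposition 1:** Let Assumptions 1–4 hold. There are a constant $c_0>0$ and an event $\mathcal E$ determined by $\mathbf X$, with $P(\mathcal E^c)\le CJh^2$, on which every $M_j$ is invertible and, for all $i$ and $j$,
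$$
|w_{ij}|\le CN^{-1}\mathbf 1(|\xi_{ij}|\le1),
$$
$$
|E(T_j\mid\mathbf X)|+|\operatorname{Var}(T_j\mid\mathbf X)-\sigma_j^2|+|d_j-c_0\sigma_j^2|\le Ch.\qquad\blacksquare
$$

### 3.2 *Shape-Restricted Estimation*

On the grid, the restriction reads $A_k(\theta)\le0$ for $k=1,\dots,\kappa\le J$. Let $\varepsilon_n=(\log n/N)^{1/2}$.

**Assumption 5:** Each $A_k$ depends on a bounded number of coordinates and is twice continuously differentiable. Its second derivatives are bounded by $C$ on a cube of fixed size centered at $\theta$. For large $n$, no $k$ has $0<|A_k(\theta)|\le\varepsilon_n$.

Here we have taken HL's compact parameter set to be a cube and supplied the absolute value that appears in their (9.1). The proofs of Theorems 4.1, 5.1, and 5.2 do not depend on either reading.

Let $\mathcal S=\{k:A_k(\theta)=0\}$ and $A=(A_k)_{k\in\mathcal S}$. Writing $\nabla A$ for the Jacobian, define
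$$
\mathcal F=\{\gamma\in\mathbb R^J:A(\gamma)=0\},\qquad B=\nabla A(\theta),\qquad L=\ker B.
$$
The constrained estimator $\hat\theta$ is the vector of intercepts $\gamma_j=e'b_j$ in any measurable solution of
$$
\min_{b_1,\dots,b_J}\ \sum_j\sum_iK(\xi_{ij})[Y_i-p(\xi_{ij})'b_j]^2\quad\text{subject to }\gamma\in\mathcal F.
$$
Coordinates that enter no binding constraint keep their unrestricted estimates, as in HL.

Up to a constant, the $j$th term is $N(b_j-\tilde b_j)'M_j(b_j-\tilde b_j)$, where $\tilde b_j$ is its unrestricted minimizer. By the Cauchy–Schwarz inequality, its minimum given $e'b_j=\gamma_j$ is $N(\gamma_j-\tilde\theta_j)^2/d_j$. Hence
$$
\hat\theta\in\arg\min_{\gamma\in\mathcal F}\ (\gamma-\tilde\theta)'D^{-1}(\gamma-\tilde\theta).\tag{3.2}
$$
In the inner product $u'D^{-1}v$, the orthogonal projection onto $L$ is
$$
\Xi=I-DB'(BDB')^+B,\tag{3.3}
$$
with $\Xi=I$ if $\mathcal S$ is empty. In particular, $\Xi DB'=0$. On $\mathcal E$, the norms of $D$, $D^{-1}$, and $\Xi$ are at most $C$.

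The intercept block of HL's matrix $\boldsymbol Q^{-1}$ is $D/N$, and the constraints involve only intercepts. Thus (3.3) equals their $\bar\Xi$ on the active coordinates and the identity on the others. Their covariance matrix is therefore $\Xi\Omega\Xi'$, and their normal vector is $\Xi Z$.

## 4. NORMAL APPROXIMATION AND THE POSSIBLY BINDING CONSTRAINTS

The following theorem is the probabilistic core of the argument.

**Theorem 4.1:** Let Assumptions 1–4 hold. There is a function $\delta_n$ of $\mathbf X$, with $E\delta_n\le CJh$, such that
$$
|P(T\in\mathcal K\mid\mathbf X)-P(Z\in\mathcal K)|\le\delta_n
$$
simultaneously for all convex Borel sets $\mathcal K\subset\mathbb R^J$. ■

Because the bound is simultaneous, it applies to sets that depend on $\mathbf X$.

In practice, HL replace $\mathcal S$ by
$$
\hat{\mathcal S}=\{k:|A_k(\tilde\theta)|\le\varepsilon_n\hat\Upsilon_k^{1/2}\},\qquad \hat\Upsilon_k=\nabla A_k(\tilde\theta)\operatorname{diag}(\hat\sigma_j^2)\nabla A_k(\tilde\theta)',
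$$
where $\hat\sigma_j^2$ estimates $\sigma_j^2$. The next result justifies this replacement. It is not used in proving the theorems.

**Corollary 4.2:** Let Assumptions 1–5 hold, and let $\max_j|\hat\sigma_j^2/\sigma_j^2-1|\to0$ in probability. Suppose that
$$
\max_k\|\nabla A_k(\theta)\|\le C,\qquad \min_{k\in\mathcal S}\|\nabla A_k(\theta)\|\gg\varepsilon_n,\qquad \min_{k\notin\mathcal S}|A_k(\theta)|\gg\varepsilon_n.
$$
Then $P(\hat{\mathcal S}=\mathcal S)\to1$. ■

The last condition is slightly stronger than the gap in Assumption 5, which Example 5 shows to be insufficient. It is weaker than the gap $N^{-1/2}\log n$ that HL use in the argument following their (4.5).

## 5. ASYMPTOTIC DISTRIBUTION OF THE CONSTRAINED ESTIMATOR

As in Section 5 of HL, the set $\mathcal S$ is known. Define $W=N^{1/2}(\hat\theta-\theta)$ and
$$
\eta_n=\sup_t|P(W\le t\mid\mathbf X)-P(\Xi Z\le t\mid\mathbf X)|.
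$$
If $E\eta_n\to0$, then averaging over $\mathbf X$ gives HL's conclusion,
$$
\sup_t|P(W\le t)-P(\Xi Z\le t)|\to0.\tag{5.1}
$$
Using $\hat{\mathcal S}$ changes each probability in (5.1) by at most $P(\hat{\mathcal S}\ne\mathcal S)$. So (5.1) carries over to the feasible estimator under the conditions of Corollary 4.2.

### 5.1 *Linear Constraints*

**Theorem 5.1:** Let Assumptions 1–4 hold, let $\mathcal S$ be known, and let the binding constraints be affine. Then $E\eta_n\le CJh\to0$, and (5.1) holds. ■

The constraints may be redundant or ill conditioned, and coordinates of $\Xi Z$ may have variance zero.

### 5.2 *Nonlinear Constraints*

Measure the curvature of the binding constraints by
$$
\lambda_n=\sup_{0<\|v\|<h}\frac{\|B^+[\nabla A(\theta+v)-B]\|}{\|v\|}.
$$
Measure the freedom that they leave to coordinate $j$ by
$$
s_{nj}=\max\{v_j:v\in L,\ \|v\|\le1\}.
$$
Call $j$ *pinned* if $s_{nj}=0$ and $\gamma_j=\theta_j$ for every $\gamma\in\mathcal F$ with $\|\gamma-\theta\|<h$. Let $s_n$ be the smallest $s_{nj}$ among unpinned coordinates, with $s_n=1$ if there are none.

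**Assumption 6:** (i) $B$ has full row rank. (ii) $\lambda_nJ(\log J/N)^{1/2}\ll s_n$.

**Theorem 5.2:** Let Assumptions 1–6 hold, and let $\mathcal S$ be known. Then $E\eta_n\to0$, and (5.1) holds. ■

The proof uses $A$ only to describe $L$ and the part of $\mathcal F$ within distance $h$ of $\theta$. Assumption 6 may therefore be checked for any continuously differentiable system with the same zero set in that ball and the same $L$. In this sense, affine constraints always satisfy it: delete the redundant ones, and note that $\lambda_n=0<s_n$.

There is also a simple sufficient condition. Suppose that $B$ has full row rank and smallest singular value $\beta_n$. By Assumption 5, each of the at most $J$ rows of $\nabla A(\theta+v)-B$ has norm at most $C\|v\|$, so $\lambda_n\le CJ^{1/2}/\beta_n$. Assumption 4 gives $J^2(\log n/N)^{1/2}\to0$. Hence Assumption 6 holds, on every grid that HL allow, whenever
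$$
\beta_ns_n\ge J^{-1/2}/C.
$$

### 5.3 *A Nonrandom Covariance Matrix*

HL's covariance matrix depends on the design. The conclusion is the same with its nonrandom counterpart. Let $\Xi_0$ be (3.3) with $\Omega$ in place of $D$.

**Proposition 2:** Let Assumptions 1–4 hold. On $\mathcal E$,
$$
\sup_t|P(\Xi Z\le t\mid\mathbf X)-P(\Xi_0Z\le t)|\le ChJ^{1/2}.\qquad\blacksquare
$$

## 6. CONCLUSIONS

With a known binding set and linear constraints, asymptotic normality of the HL estimator follows from the scalar Berry–Esseen inequality and convexity. Nonlinear constraints need one first-order condition and an anti-concentration bound in addition. They also need a hypothesis beyond Assumptions 1–5. Assumption 6 suffices, and neither of its parts can be deleted. We do not claim that the rate in its second part is the weakest possible.

## 7. PROOFS OF THEOREMS

The proofs in Section 7.2 do not depend on Sections 7.1 or 7.3.

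### 7.1 *Examples Concerning the Assumptions*

In each example, $X$ is uniform, $U$ is normal and independent of $X$, and Assumptions 1–5 hold. On $\mathcal E$, the vector $\tilde\theta$ has a density given $\mathbf X$. It therefore almost surely avoids any hyperplane determined by $\mathbf X$.

**Example 1 (HL's Theorem 5.2 fails as printed).** Discretize $g^2+(dg/dx)^2\le1$ by
$$
A_k(\gamma)=\gamma_k^2+\gamma_{k+1}^2-2\gamma_k\gamma_{k+1}\cos\Delta-\sin^2\Delta,\qquad k<J.
$$
Let $g(x)=\cos(x-1/2)$ and $J=2m-1$. All constraints bind, and $\theta_m=1$. The gradient of $A_m$ at $\theta$ is $2\sin^2\Delta$ times the $m$th unit vector. Hence $(\Xi Z)_m=0$.

The equation $A_k(\gamma)=0$ says that
$$
(\gamma_{k+1}-\gamma_k\cos\Delta)^2=(1-\gamma_k^2)\sin^2\Delta.
$$
So $\mathcal F$ is the union of the finitely many curves $\gamma_j=\cos(\varphi+\ell_j\Delta)$, $\varphi\in\mathbb R$, with $\ell_m=0$ and $|\ell_{j+1}-\ell_j|=1$. If $\hat\theta_m=1$, then $\varphi=0$ minimizes (3.2) along one of these curves. This requires
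$$
\sum_jd_j^{-1}[\tilde\theta_j-\cos(\ell_j\Delta)]\sin(\ell_j\Delta)=0,
$$
which has probability zero. Thus $P(W_m<0)\to1$, whereas $P[(\Xi Z)_m<0]\to0$. The supremum in (5.1) tends to 1.

**Example 2 (Assumption 6(ii) cannot be omitted).** Let $g=0$, $A_1=\gamma_1-\gamma_2^2$, and $A_2=\gamma_2-\gamma_3$. Then $B$ has full row rank and $\lambda_n\le C$, but $s_n=0$. The first three coordinates of $\hat\theta$ have the form $(\tau^2,\tau,\tau)$, and $\tau=0$ requires $\tilde\theta_2/d_2+\tilde\theta_3/d_3=0$. So $W_1>0=(\Xi Z)_1$ almost surely on $\mathcal E$, and (5.1) fails.

**Example 3 (Assumption 6(i) cannot be omitted).** Let $g=0$, $A_1=\gamma_1-\gamma_2$, and $A_2=\gamma_1-\gamma_2+\gamma_1^2$. Then $\lambda_n\le C$ and $s_n=2^{-1/2}$, so Assumption 6(ii) holds. However, $W_1=0$, while $(\Xi Z)_1$ is conditionally a nondegenerate centered normal variable. Again (5.1) fails.

**Example 4 (A nonlinear restriction that binds everywhere and satisfies Assumption 6).** Express log-concavity by $A_k=\gamma_k\gamma_{k+2}-\gamma_{k+1}^2$, and let $g(x)=\exp(x)$. Let the rows of $H$ be an orthonormal basis for the vectors orthogonal to $(1,\dots,1)'$ and $(x_1,\dots,x_J)'$. Near $\theta$, the constraints are equivalent to $H\log\gamma=0$. Both systems have
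$$
L=\{v:v_j/\theta_j\text{ is affine in }j\}.
$$
The Jacobian of the second system is $H\operatorname{diag}(1/\gamma_j)$. Its singular values are bounded away from zero, and its Lipschitz constant near $\theta$ is bounded, so $\lambda_n\le C$. Since $\theta\in L$, we have $s_n\ge J^{-1/2}/C$. Assumption 6 therefore holds on every grid allowed by Assumption 4.

**Example 5 (Assumption 5 does not justify using $\hat{\mathcal S}$).** Express convexity by $A_k=-\gamma_k+2\gamma_{k+1}-\gamma_{k+2}$, and let $g(x)=x^3$. Then $A_k(\theta)=-6(k+1)\Delta^3$. Choose $J$ so that $12\Delta^3/\varepsilon_n\to2$. Choose $\sigma_U$ so that $6C_K\sigma_U^2=9$, and let $\hat\sigma_j=\sigma_j$.

Now $|A_1(\tilde\theta)|=[2+o_p(1)]\varepsilon_n$, and the threshold is $3\varepsilon_n$. With probability tending to 1, the first constraint is wrongly imposed, and then
$$
|W_1-2W_2+W_3|=12N^{1/2}\Delta^3\to\infty.
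$$
This contradicts (5.1), because the coordinates of the normal vector have bounded variances on $\mathcal E$.

### 7.2 *Proofs of Proposition 1 and Theorems 4.1, 5.1, and 5.2*

We use two published inequalities.

*Berry–Esseen inequality* (Feller 1971, Section XVI.5). If $\zeta_i$ are independent with mean zero and total variance $\tau^2>0$, and $\Phi$ is the standard normal distribution function, then
$$
\sup_t\Big|P\Big(\sum_i\zeta_i\le t\Big)-\Phi(t/\tau)\Big|\le6\tau^{-3}\sum_iE|\zeta_i|^3.
$$

*Nazarov's inequality* (Chernozhukov, Chetverikov, and Kato 2017a, Lemma A.1; 2017b, Theorem 1). Let $G$ be a centered normal vector in $\mathbb R^m$ whose coordinates have variances at least $s^2>0$. Then, for all $t\in\mathbb R^m$ and $a>0$,
$$
P(G\le t+a\mathbf 1)-P(G\le t)\le(a/s)\big(\sqrt{2\log m}+2\big).
$$

**Proof of Proposition 1:** Define $V_j$ like $M_j$, with $K^2$ in place of $K$. Since $f$ is Lipschitz, a change of variables gives
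$$
EM_j=f(x_j)M+O(h),\qquad EV_j=f(x_j)V+O(h),
$$
uniformly in $j$. Each entry of $M_j$ and $V_j$ has variance at most $Cnh/N^2=C/N$. Let $\mathcal E$ be the event that all $18J$ entries lie within $h$ of their means. By Chebyshev's inequality and (3.1), $P(\mathcal E^c)\le CJ/(Nh^2)\le CJh^2$.

On $\mathcal E$, we have $M_j^{-1}=M^{-1}/f(x_j)+O(h)$. This proves the claim about $d_j$, with $c_0=e'M^{-1}e/(C_K\sigma_U^2)$. It also proves the claim about
$$
\operatorname{Var}(T_j\mid\mathbf X)=\sigma_U^2\,e'M_j^{-1}V_jM_j^{-1}e.
$$
Moreover, $|w_{ij}|\le CK(\xi_{ij})/N$, so $\sum_i|w_{ij}|\le Ce'M_je\le C$. The weights reproduce quadratics, because $\sum_iw_{ij}p(\xi_{ij})'=e'$. Taylor's theorem now gives $|E(T_j\mid\mathbf X)|\le CN^{1/2}h^3\le Ch$. Q.E.D.

**Proof of Theorem 4.1:** Set $\delta_n=1$ off $\mathcal E$, and fix a design in $\mathcal E$. The variables
$$
T_j=E(T_j\mid\mathbf X)+N^{1/2}\sum_iw_{ij}U_i
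$$
are conditionally independent, because the windows are disjoint. Let $\rho_j$ be the supremum distance between the conditional distribution function of $T_j$ and that of $Z_j$.

The $\sigma_j^2$ are bounded away from zero. Changing the mean and variance of $Z_j$ by $O(h)$ therefore changes its distribution function by $O(h)$. Proposition 1 and the Berry–Esseen inequality give
$$
\rho_j\le Ch+CN^{-3/2}\sum_{i:\,|\xi_{ij}|\le1}E(|U_i|^3\mid X_i).
$$

Replace $T_1,\dots,T_J$ by $Z_1,\dots,Z_J$ one at a time. At step $j$, condition on the other coordinates. The values of coordinate $j$ that put the vector in $\mathcal K$ form an interval, so this step changes the probability by at most $2\rho_j$. We may thus take $\delta_n=2\sum_j\rho_j$ on $\mathcal E$. Each observation lies in at most one window, so by (3.1),
$$
E\delta_n\le CJh^2+CJh+CnN^{-3/2}E|U|^3\le CJh.\qquad\text{Q.E.D.}
$$

**Proof of Theorem 5.1:** Here $\mathcal F=\theta+L$, so (3.2) gives $W=\Xi T$ on $\mathcal E$. The set $\{v:\Xi v\le t\}$ is convex and determined by $\mathbf X$. Hence $\eta_n\le\delta_n$. Q.E.D.

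**Proof of Theorem 5.2:** *Step 1: linearization.* Work on $\mathcal E$, and put $y=\tilde\theta-\theta$ and $u=\hat\theta-\theta$. Because $\theta$ is feasible in (3.2),
$$
\|y-u\|+\|u\|\le C\|y\|.
$$
Proposition 1 gives $\|y\|^2=O_p(J/N)$. By (3.1), Assumption 6(ii), and $s_n\le1$, we have $\|u\|<h$ and $\lambda_n\|u\|\le1/2$ with probability tending to 1. Assume these two inequalities for the rest of this step.

Let $R(v)=B^+[\nabla A(\theta+v)-B]$. Since $BB^+=I$, for $\|v\|<h$ we have
$$
\nabla A(\theta+v)=B[I+R(v)],\qquad \|R(v)\|\le\lambda_n\|v\|.
$$
Feasibility gives $0=A(\theta+u)-A(\theta)=B(u+r)$, where $r=\int_0^1R(\tau u)u\,d\tau$. Thus $u+r\in L$, and
$$
(I-\Xi)u=-(I-\Xi)r,\qquad \|r\|\le\lambda_n\|u\|^2.\tag{7.1}
$$

Since $\|R(u)\|\le1/2$, the matrix $\nabla A(\hat\theta)$ has full row rank. The Lagrange multiplier rule for (3.2) gives
$$
D^{-1}(y-u)=[I+R(u)]'\mu
$$
for some $\mu$ in the range of $B'$. Since $\Xi DB'=0$, it follows that
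$$
\Xi(y-u)=\Xi DR(u)'\mu,\qquad \|\mu\|\le2\|D^{-1}(y-u)\|\le C\|y\|.\tag{7.2}
$$
Subtracting (7.2) from (7.1) yields $\|u-\Xi y\|\le C\lambda_n\|y\|^2$. Therefore,
$$
\|W-\Xi T\|=O_p(\lambda_nJN^{-1/2}).\tag{7.3}
$$
Also, $W_j=(\Xi T)_j=0$ for every pinned $j$, because $\|u\|<h$ and $\Xi T\in L$.

*Step 2: removing the remainder.* By Assumption 6(ii), we can choose $a_n$ with
$$
\lambda_nJN^{-1/2}\ll a_n\ll s_n(\log J)^{-1/2}.
$$
Let $\alpha\in\mathbb R^J$ have entry $0$ at pinned coordinates and $a_n$ elsewhere. Let $\pi_n$ be the probability, given $\mathbf X$, that $-\alpha\le W-\Xi T\le\alpha$ fails. Step 1 shows that $E\pi_n\to0$. For every $t$,
$$
P(\Xi T\le t-\alpha\mid\mathbf X)-\pi_n\le P(W\le t\mid\mathbf X)\le P(\Xi T\le t+\alpha\mid\mathbf X)+\pi_n.
$$
Theorem 4.1 replaces $T$ by $Z$ on both sides, so
$$
\eta_n\le\pi_n+\delta_n+\sup_t\big[P(\Xi Z\le t+\alpha\mid\mathbf X)-P(\Xi Z\le t-\alpha\mid\mathbf X)\big].\tag{7.4}
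$$

Because $\Xi v=v$ for $v\in L$, row $j$ of $\Xi$ has norm at least $s_{nj}$. Each unpinned coordinate of $\Xi Z$ thus has conditional standard deviation at least $s_n/C$. The pinned coordinates are zero and impose the same condition in both probabilities in (7.4). On $\mathcal E$, Nazarov's inequality applied to the unpinned coordinates bounds the supremum by $Ca_n(\log J)^{1/2}/s_n\to0$. Taking expectations, and using $P(\mathcal E^c)\to0$, gives $E\eta_n\to0$. Q.E.D.

If $\lambda_n/s_n$ is bounded, Nazarov's inequality is unnecessary. A union bound makes the supremum in (7.4) at most $CJa_n/s_n$, and $J^2\ll N^{1/2}$ allows the choice $a_n\ll s_n/J$.

### 7.3 *Proofs of the Supplementary Results*

**Proof of Corollary 4.2:** Let $\Upsilon_k=\nabla A_k(\theta)\Omega\nabla A_k(\theta)'$. Let $\mathcal K$ be the set of $v$ such that
$$
|a'v|\le\tfrac34(a'\Omega a\,\log n)^{1/2}
$$
whenever $a$ is a coordinate vector or one of the $\nabla A_k(\theta)'$. This set is convex, and the normal tail bound gives $P(Z\notin\mathcal K)\le4Jn^{-9/32}\to0$. By Theorem 4.1, $T\in\mathcal K$ with probability tending to 1.

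On that event, $\max_j|\tilde\theta_j-\theta_j|\le C\varepsilon_n$. Assumption 5 and Taylor's theorem give, uniformly in $k$,
$$
|A_k(\tilde\theta)-A_k(\theta)|\le\tfrac34\varepsilon_n\Upsilon_k^{1/2}+C\varepsilon_n^2,\qquad \hat\Upsilon_k^{1/2}=[1+o_p(1)][\Upsilon_k^{1/2}+O(\varepsilon_n)].
$$
For $k\in\mathcal S$, we have $\Upsilon_k^{1/2}\gg\varepsilon_n$. For $k\notin\mathcal S$, the estimation error and the threshold are both $O_p(\varepsilon_n)$, while $|A_k(\theta)|\gg\varepsilon_n$. With probability tending to 1, every index of the first kind is selected and none of the second. Q.E.D.

**Proof of Proposition 2:** Fix a design in $\mathcal E$. Put $r=(I-\Xi_0)Z$ and $v=\Xi r\in L$. Then $\Xi Z=\Xi_0Z+v$. The vector $\Xi_0Z$ is standard normal on $L$ in the inner product defined by $\Omega^{-1}$, and it is independent of $r$.

Since $v'\Omega^{-1}r=0$, Proposition 1 gives
$$
v'D^{-1}v=v'D^{-1}r=v'[D^{-1}-(c_0\Omega)^{-1}]r\le Ch\|v\|\|r\|.
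$$
Hence $\|v\|\le Ch\|r\|$. Shifting $\Xi_0Z$ by a fixed $v\in L$ changes any probability by at most $C\|v\|$. Condition on $r$, and use $E\|r\|\le CJ^{1/2}$. Q.E.D.
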